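# Counting Peter's Losses: The Complexity of Bounding Hidden Fairness Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correcting a score for one sensitive attribute can change its disparity with respect to another attribute that was never recorded. Recent work characterizes the range of this externality, given the proportion of the hidden category in each observed group. It offers an explicit certificate of non-deterioration in a Gaussian model, but only exhaustive search for categorical data. In this work, we determine how hard the categorical problem is. For scores in $[0,1]$ and a binary hidden attribute, both endpoints of the range can be computed within $\varepsilon$ in time $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}\,\mathrm{poly}(n)$, for any correction and any number of observed groups. Under the Exponential Time Hypothesis, the exponent is optimal up to logarithmic factors. The lower bound holds for the standard barycentric correction of two groups of equal size, with the two attributes exactly independent, a case in which the Gaussian externality is zero. We also prove that deciding non-deterioration is coNP-complete for two groups.

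## 1 Introduction

Fairness interventions are applied to the attributes that an institution records. A lender may equalize score distributions across sexes while holding no data on race. The intervention still moves the scores of every racial group, so an auditor has reason to ask how much harm it could have done.

Fernandes Machado, Jamotton and Charpentier [1] formalize this question as a *cross-attribute externality*: the change in the Wasserstein disparity of a hidden attribute caused by correcting an observed one. For Gaussian variables, they obtain sharp bounds in closed form. They also obtain a simple test, depending on two correlations, that certifies that the hidden disparity cannot have increased. For categorical attributes, they express the sharp bounds as an optimization over all assignments of hidden labels that match known proportions. They do not compute these bounds in their experiments, because the number of assignments is exponential.

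A large search space does not make a problem hard. The scores are one-dimensional, the correction preserves ranks within groups, and each Wasserstein distance is evaluated by sorting. With two observed groups, one might expect a threshold rule or a dynamic program. We therefore ask: is there a tractable counterpart of the Gaussian certificate, and how accurately can the sharp bounds be computed?

We show that no tractable exact certificate exists unless P = NP, and we determine the cost of accuracy $\varepsilon$ up to logarithmic factors in the exponent.

### 1.1 Related Work

The barycentric correction is due to [2, 3]. The optimization problems studied here are those of Propositions 3.3 and C.1 of [1]. The closest computational results are those of Kallus, Mao and Zhou [4], who give closed forms and optimization algorithms for disparities in decision rates when the protected class is unobserved. An externality is a difference of two transport costs evaluated at the same unknown labels, and their methods do not cover it. Sharp bounds are known to be NP-hard in other settings, such as the variance of interval data [5]. Wasserstein barycenters are NP-hard in high dimension [6], whereas all our scores lie on a line. To our knowledge, no hardness result or approximation guarantee was previously available for externality bounds.

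Several tools come from elsewhere. The exponent $1/2$ reflects the classical rate of approximation of convex functions [7], and grid summaries have been used to estimate a single Wasserstein distance [8]. Our graph layout is in the spirit of queue layouts of subdivisions [9]. The use of short probabilistically checkable proofs to limit approximation schemes follows Marx [10].

We obtain the following results.

- We give an approximation scheme for both sharp bounds, which also returns hidden assignments that nearly attain them.
- We prove that deciding non-deterioration is coNP-complete for the barycentric correction of a binary attribute.
- We prove that the scheme is essentially optimal, and that exhaustive search is nearly optimal for exact computation. Both statements hold even for independent attributes.

Section 2 states the problem and the algorithm, and Section 3 presents the lower bounds. The Appendix contains all proofs.

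## 2 Computing Sharp Bounds for an Unavailable Attribute

We first write the sharp bounds as a finite optimization problem. We then show that the externality depends, up to a small error, on a short linear summary of the hidden labels.

### 2.1 Admissible Assignments

A sample consists of $n$ records $(z_i,z_i',a_i)$. Here $z_i,z_i'\in[0,1]$ are the rational original and corrected scores, and $a_i\in\{1,\dots,K\}$ is the observed attribute $D_1$. The hidden attribute $D_2$ is binary, and group $a$ is known to contain $m_a$ records with $D_2=1$. Let $q=\sum_am_a/n\in(0,1)$ and

$$\mathcal H=\Big\{h\in[0,1]^n:\sum_{i:a_i=a}h_i=m_a\text{ for all }a\Big\},\qquad \mathcal A=\mathcal H\cap\{0,1\}^n .$$

The set $\mathcal A$ gives the empirical bounds of [1]. The set $\mathcal H$ gives their population bounds for the empirical law. For $h\in\mathcal H$, the hidden disparity and the externality are

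$$\mathcal U_2(z;h)=q(1-q)\,W_2^2\Big(\frac{\sum_ih_i\delta_{z_i}}{qn},\frac{\sum_i(1-h_i)\delta_{z_i}}{(1-q)n}\Big),\qquad \Delta(h)=\mathcal U_2(z';h)-\mathcal U_2(z;h).$$

We write $\underline\Delta$ and $\overline\Delta$ for the minimum and maximum of $\Delta$. Unless stated otherwise, each result holds both over $\mathcal A$ and over $\mathcal H$. The correction is *non-deteriorating* if $\overline\Delta\le0$. Running times suppress polynomial dependence on the bit length of the input.

### 2.2 An Approximation Scheme

Fix an integer $J\ge1$. Take as knots the multiples of $1/J$ in $[0,1]$ and the empirical quantiles of $z$ of orders $1/J,\dots,(J-1)/J$. These knots define at most $2J$ piecewise linear hat functions, which sum to one. Do the same for $z'$. Let $v_i\in[0,1]^{4J}$ list the values of the first family at $z_i$ and of the second family at $z_i'$, padded with zeros. Define

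$$s(h)=\frac1n\sum_ih_iv_i .$$

**Proposition 2.1 (A short summary determines the externality).** *For all $h,\tilde h\in\mathcal H$,*

$$|\Delta(h)-\Delta(\tilde h)|\le\frac2{J^2}+\|s(h)-s(\tilde h)\|_1 .$$

*See Appendix A.1.*

**Proposition 2.2 (Certified bounds).** *For $\varepsilon\in(0,1/2]$, a deterministic algorithm running in time $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}\,\mathrm{poly}(n)$ returns admissible assignments $h^-,h^+$ such that*

$$\Delta(h^-)-\varepsilon\le\underline\Delta\le\Delta(h^-),\qquad \Delta(h^+)\le\overline\Delta\le\Delta(h^+)+\varepsilon .$$

*The constants do not depend on $K$, on $q$ or on the correction. See Appendix A.2.*

**Why the error is quadratic.** Rounding scores to $J$ bins guarantees an error of order $1/J$ only. Optimal transport potentials, however, have derivatives of bounded variation. Interpolating them on cells that are both short and light gives an error of order $1/J^2$. The proof makes no smoothness assumption on the scores.

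## 3 Limits for Two Observed Groups

Call a sample *balanced* if it consists of two groups of size $n/2$, its original scores are distinct and have $O(\log n)$ bits, and $z'$ is the barycentric correction. In this case, the $k$-th smallest scores of the two groups are both replaced by their average.

### 3.1 Certificates and Accuracy

**Proposition 3.1 (No tractable certificate).** *On balanced samples, deciding whether $\overline\Delta\le0$ is coNP-complete over $\mathcal A$ and coNP-hard over $\mathcal H$. See Appendix A.3.*

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $k$ variables cannot be solved in time $2^{\delta k}$.

**Proposition 3.2 (Optimality of the scheme).** *Consider balanced samples with $m_1=m_2$, so that $D_1$ and $D_2$ are independent.*

1. *Computing $\overline\Delta$ is strongly NP-hard. Under ETH, it cannot be done in time $2^{o(n/\log n)}$.*
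2. *Under ETH, there is a constant $C$ such that no algorithm computes $\overline\Delta$ within $\varepsilon$ in time $2^{\varepsilon^{-1/2}/\log^C(1/\varepsilon)}\,\mathrm{poly}(n)$.*

*See Appendix A.3.*

**Comparison with the Gaussian model.** For independent attributes, the Gaussian bounds of [1] collapse to zero. For categorical attributes, the same assumption leaves the problem essentially as hard as it is for arbitrary corrections and arbitrarily many groups.

### 3.2 Encoding a Graph in a Score Distribution

Both results follow from one construction. Write $\iota(G)$ for the independence number of a graph $G$.

**Proposition 3.3 (Externalities encode independent sets).** *Fix an integer $b\ge4$. Let $G_0$ be a graph with $n_0\ge2$ vertices and maximum degree at most $b$, and let $1\le T\le n_0$ be an integer. One can construct in polynomial time two balanced samples with $n=\Theta(n_0\log n_0)$ records, and rationals $\kappa$ and $\vartheta=\Omega(n^{-3})$, such that:*

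1. *in the first sample, $m_1=m_2$ and $|\overline\Delta-\kappa-\vartheta\,\iota(G_0)|\le\vartheta/4$;*
2. *in the second sample, $m_2=0$, and $\overline\Delta>0$ if and only if $\iota(G_0)\ge T$.*

*See Appendix B.*

**How the construction works.** Give group 2 an almost constant score, so that the correction halves all score differences in group 1. Consider a member of hidden class 1 with score $X$. Let its class-0 transport partners before and after correction sit at $Y$ and $Y'$, on the original scale. Its contribution to the externality is proportional to $(X-Y')^2-4(X-Y)^2$, which is largest at $X=(4Y-Y')/3$.

We arrange the scores in layers so that this preferred position lies in the layer following that of $Y$. In layer 1, it falls midway between two available scores, which creates a free binary choice. Since class 0 is the complement of class 1, that choice is copied to every later layer. After correction, the two groups overlap and the transport partners change. Copies of different choices then meet, and each meeting acts as an edge of the graph.

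## 4 Conclusion

The worst-case externality on a hidden binary attribute can be bracketed within any fixed tolerance in polynomial time. The cost of tolerance $\varepsilon$ is exponential in $\varepsilon^{-1/2}$, up to logarithmic factors, and under ETH this cannot be avoided even for two independent binary attributes. An efficient general audit must therefore accept a tolerance or restrict the score distribution.

These are worst-case statements, and we have not implemented the algorithm. The lower bounds concern the upper endpoint, which measures harm, and use a hidden category whose share $q$ is a small absolute constant. We do not settle the hardness of the lower endpoint or the case $q=1/2$.

## A Proofs

### A.1 Proof of Proposition 2.1

Let $\varphi,\psi$ be optimal Kantorovich potentials for $\mathcal U_2(z;h)$, chosen so that $\varphi(x)=\min_{y\in[0,1]}\{(x-y)^2-\psi(y)\}$, and symmetrically for $\psi$. Each potential equals $x^2$ minus a convex function with slopes in $[0,2]$. Hence the derivative of $\chi=(1-q)\varphi-q\psi$ is bounded by $2$ and has total variation at most $4$.

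The potentials are optimal for $h$ and feasible for $\tilde h$, so

$$\mathcal U_2(z;h)-\mathcal U_2(z;\tilde h)\le\frac1n\sum_i(h_i-\tilde h_i)\chi(z_i).$$

Since $\sum_i(h_i-\tilde h_i)=0$, we may subtract $\chi(1/2)$ and assume $|\chi|\le1$.

Let $\hat\chi$ interpolate $\chi$ linearly at the knots. Each open cell $I$ between consecutive knots has length at most $1/J$ and contains at most $n/J$ scores. On that cell, $|\chi-\hat\chi|\le|I|V_I/4$, where $V_I$ is the variation of $\chi'$ on $I$. Replacing $\chi$ by $\hat\chi$ therefore changes the bound by at most $\sum_IV_I/(4J^2)\le J^{-2}$.

The function $\hat\chi$ is a combination of hat functions with coefficients in $[-1,1]$. Its contribution is thus at most the $\ell^1$ distance between the first parts of $s(h)$ and $s(\tilde h)$. Exchange $h$ and $\tilde h$, repeat the argument for $z'$, and add. ∎

### A.2 Proof of Proposition 2.2

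Take $J=\lceil2\varepsilon^{-1/2}\rceil$, $p=4J$ and $R=\lceil4p/\varepsilon\rceil$. We list admissible assignments such that every admissible summary lies within $\varepsilon/2$ of a listed one in $\ell^1$. By Proposition 2.1, it then suffices to evaluate $\Delta$ on the list and return the extremes.

*Over $\mathcal H$.* Divide $[0,1]^p$ into $R^p$ closed cubes of side $1/R$. For each cube, use linear programming to find some $g\in\mathcal H$ whose summary lies in it, if one exists. The error is at most $p/R\le\varepsilon/4$.

*Over $\mathcal A$, when $n\ge16p/\varepsilon$.* Replace each $g$ by a vertex of $\{h\in\mathcal H:s(h)=s(g)\}$. Suppose this vertex has $f$ fractional coordinates, spread over $k$ groups. Then $f\le p+k$. Since the counts are integers, $k\le f/2$, so $f\le2p$. Round these coordinates while preserving the counts. As $\|v_i\|_1=2$, this adds an error of at most $4p/n\le\varepsilon/4$.

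*Over $\mathcal A$, when $n<16p/\varepsilon$.* Round the entries of each $v_i$ down to multiples of $1/R$. This changes every summary by at most $\varepsilon/4$. Process the records group by group, keeping one partial assignment for each value of the rounded sum and of the count in the current group. Enforce the count at the end of each group. There are at most $(n+1)(nR+1)^p$ states, and two assignments with the same final state have summaries within $\varepsilon/2$.

In every case the running time is $(1/\varepsilon)^{O(p)}\,\mathrm{poly}(n)$. ∎

### A.3 Proof of Propositions 3.1 and 3.2

We use two known facts, valid for some absolute constant $b\ge4$.

- Independent set on graphs of degree at most $b$ is NP-hard. Under ETH, it has no $2^{o(n_0)}$ algorithm, and 3-SAT with $k$ clauses has no $2^{o(k)}$ algorithm. This follows from [11] and the standard linear-size reductions.
- A 3-SAT formula with $k$ clauses can be mapped in polynomial time to such a graph, with $k\le n_0\le k\,\mathrm{polylog}\,k$, and an integer $T$. Satisfiable formulas give $\iota\ge T$, and unsatisfiable ones give $\iota\le T-c_0n_0$, for a constant $c_0>0$. This is the quasi-linear PCP theorem [12], followed by the reductions of [13].

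The first fact and Proposition 3.3(2) give the hardness in Proposition 3.1. Over $\mathcal A$, an assignment with $\Delta(h)>0$ can be checked in polynomial time, so the problem is in coNP.

In Proposition 3.3(1), the value $\overline\Delta$ determines $\iota(G_0)$. Since $n=\Theta(n_0\log n_0)$, this proves Proposition 3.2(1).

For graphs given by the second fact, the two cases are distinguished by computing $\overline\Delta$ within some $\varepsilon=\Theta(n_0^{-2}\log^{-3}n_0)$. Then $\varepsilon^{-1/2}\le k\,\mathrm{polylog}\,k$ and $\log(1/\varepsilon)=\Theta(\log k)$. For large $C$, an algorithm as in Proposition 3.2(2) would decide satisfiability in time $2^{o(k)}$. ∎

## B Proof of Proposition 3.3

### B.1 Laying Out the Graph

Call a set of pairs $(k,l)\in\{1,\dots,N\}^2$ with $k\ne l$ a *ladder* if the polygonal line from $(0,0)$ through these pairs to $(N+1,N+1)$ has all its slopes in $[1/b,b]$. Every subset of a ladder is a ladder.

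**Lemma B.1.** *One can compute a graph $G$ on $\{1,\dots,N\}$, with $N=\Theta(n_0\log n_0)$, and an integer $\iota_0\ge0$ such that $\iota(G)=\iota(G_0)+\iota_0$. The edge set of $G$ is a union of $r=b+1$ ladders.*

*Proof.* Let $R=2^\ell$ be the least power of two with $R\ge bn_0$, and let $N+1=(4\ell+5)R$. For $0\le s\le2\ell+1$ and $0\le u<R$, point $u$ of block $s$ is the integer $(2s+1)R+u$. Consider the following connections.

- From block 0 to block 1, join $u<n_0$ to $bu+j$, for $0\le j<b$.
- In the next $\ell$ stages, join $u$ to $2u$ and $2u+1$ modulo $R$.
- In the last $\ell$ stages, use the inverses of these connections.
- Within the last block, join $2e$ to $2e+1$, for $0\le e<R/2$.

Each stage splits into at most $b$ nonempty families, each lying on a line of slope $b$, $2$ or $1/2$. Taking one family from every stage gives a ladder, because the slopes between stages and at the two ends lie in $[1/4,4]$. Thus $b$ ladders cover all stages, and one more covers the last block.

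After rotating binary digits, blocks $1,\dots,2\ell+1$ form the Beneš network. Any one-to-one map from its first level to its last is realized by vertex-disjoint paths, computable in polynomial time [14, Section 3.2].

Place the vertices of $G_0$ in block 0, and give each incidence of a vertex and an edge its own neighbor in block 1. Route the two incidences of edge $e$ to points $2e$ and $2e+1$ of the last block. The connections used form a copy of $G_0$ with every edge subdivided $4\ell+2$ times. Subdividing an edge twice increases the independence number by one [15], and so does each unused integer. ∎

For $1\le j\le r$, define $\tau_j$ on $\{0,\dots,N+1\}$ from the polygonal line of ladder $j$. Keep its values at the two ends and at the pairs of the ladder. Round every other value to a nearest odd multiple of $1/(4b)$. The increments of $\tau_j$ then lie in $[1/(2b),2b]$. For $1\le k,l\le N$, the difference $\tau_j(k)-l$ vanishes exactly on the ladder, and otherwise has absolute value at least $1/(4b)$. Let $\tau_0$ be the identity.

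### B.2 Masses and Couplings

Fix an odd integer $d\ge r+3$, large in terms of $b$. Then fix $\eta$, the reciprocal of an integer, small in terms of $b$ and $d$. Until Section B.6, constants in $O(\cdot)$ depend only on $b$ and $d$.

Let $m=d+r$. We use the ordered *sites*

$$\bot<L_0<L_1<\dots<L_m<\diamond<\top,$$

where layer $L_i$ consists of $(i,0)<\dots<(i,N)$. Site $t$ will receive a score $z_t$, increasing in $t$, and we identify a site with its score. We write $|\nu|$ for the total mass of a measure $\nu$.

Put $\sigma_0=2$ and $\sigma_j=2+\eta$ for $j\ge1$. Define a measure $\gamma$ by

$$\gamma(\bot)=\frac{(d-1)(N+1)}{1+\eta},\qquad \gamma(i,k)=1\quad(i\le d-2\text{ or }i=m),$$

$$\gamma(d-1+j,k)=\sigma_j\big(\tau_j(k+1)-\tau_j(k)\big)\quad(0\le j\le r).$$

Let $\Gamma$ be the total of these masses. Set $\gamma(\diamond)=18\Gamma$, $\gamma(\top)=\Gamma$ and $M=40\Gamma/(1-\eta)$. Define a measure $\alpha^0$ of mass $M$, vanishing on $L_0$, by

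$$\alpha^0(\bot)=\gamma(\bot),\qquad \alpha^0(i,k)=\gamma(i-1,k)\quad(i\ge1),$$

$$\alpha^0(\diamond)=\gamma(L_m)+\gamma(\diamond),\qquad \alpha^0(\top)=M-19\Gamma .$$

Finally, let $\mu=\gamma+\eta\alpha^0$, so that $2|\mu|=(1+\eta)M$.

Group 1 has score measure $\mu$, and group 2 has mass $|\mu|$ at $z_\top$. The correction sends the portion of group 1 at site $t$, and an equal portion of group 2, to $(z_t+z_\top)/2$.

Suppose first that hidden class 1 has mass $\eta M$ and lies within group 1. Its measure is $\eta\alpha$, where $\alpha$ is *admissible*, meaning that $|\alpha|=M$ and $0\le\eta\alpha\le\mu$. Before and after correction, class 0 has the measures

$$\beta=\mu+|\mu|\delta_\top-\eta\alpha,\qquad \beta'=2\mu-\eta\alpha,$$

both of mass $M$. Let $\mathcal C$ denote the squared $L^2(0,M)$ distance between quantile functions. With $q=\eta/(1+\eta)$, the externality is

$$\Delta=\frac{q(1-q)}{4M}\,\Phi(\alpha),\qquad \Phi(\alpha)=\mathcal C(\alpha,\beta')-4\,\mathcal C(\alpha,\beta).\tag{1}$$

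For $x\in[0,1]^N$, define the *canonical* measure

$$\alpha^x=\alpha^0+\sum_{i=1}^m\sum_{k=1}^N(-\eta)^{i-1}x_k\,\big(\delta_{(i,k-1)}-\delta_{(i,k)}\big).$$

For small $\eta$, we have $0\le\eta\alpha^x\le\mu/2$. Let $X,Y,Y'$ be the quantile functions of $\alpha^x$ and of its associated measures $\beta,\beta'$. We call their common argument the *level*.

**Lemma B.2.** *For every $x\in[0,1]^N$, the following hold.*

*(a) If $Y\in\{\bot,\diamond,\top\}$, then $X=Y$. If $Y\in L_m$, then $X=\diamond$. If $Y=(i,k)$ with $1\le i<m$, or $Y=(0,0)$, then $X$ is the site with the same index in the next layer. For $k\ge1$, the event $Y=(0,k)$ is a unit interval $I_k$ independent of $x$. There $X=(1,k-1)$ on an initial segment of length $x_k$, and $X=(1,k)$ on the rest.*

*(b) We have $Y'=\bot$ exactly when $X<L_d$. For $0\le j\le r$, we have $Y'\in L_j$ exactly when $X\in L_{d+j}$, and a pair $X=(d+j,k)$, $Y'=(j,l)$ satisfies $|l-\tau_j(k)|\le2b+2$. If $Y'$ lies in a later layer, then $X=\diamond$. If $Y'=\top$, then $X=\top$. If $Y\in L_m$, then $Y'\in L_{r+1}$.*

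*Proof.* Below $\top$, we have $\beta=\gamma-\eta(\alpha^x-\alpha^0)$. Hence $\beta(i,k)=\alpha^x(i+1,k)$ for $1\le i<m$, and $\beta=1$ on $L_0$. Comparing cumulative masses gives (a).

For (b), first take $x=0$, so that $\beta'=2\gamma+\eta\alpha^0$. Then

$$\beta'(\bot)=\gamma(\bot)+(d-1)(N+1),$$

which is the mass of $\alpha^0$ below $L_d$. Moreover, $\beta'=\sigma_j$ on $L_j$ for $j\le r+1$. Thus, for $j\le r$, the events $X\in L_{d+j}$ and $Y'\in L_j$ are the same interval of levels. Within it, site $(d+j,k)$ starts at offset $\sigma_j\tau_j(k)$, and site $(j,l)$ starts at offset $\sigma_jl$.

The next $N+1$ units of level have $Y\in L_m$ and $Y'\in L_{r+1}$. The function $X$ jumps from $\diamond$ to $\top$ at level $19\Gamma$, which is interior to the interval on which $Y'=\diamond$. A general $x$ preserves all layer totals and moves these offsets by at most $\eta$. ∎

### B.3 Scores

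We define three maps on sites, which record representative transport partners.

- The map $S$ sends $(i,k)$ to $(i+1,k)$ for $i<m$, and sends $L_m$ to $\diamond$.
- The map $S'$ sends $(j,l)$ to $(d+j,\max\{k:\tau_j(k)\le l\})$ for $j\le r$, and sends later layers to $\diamond$.
- The map $P$ sends $L_1,\dots,L_{d-1}$ to $\bot$, and sends $(d+j,k)$ to $(j,\lfloor\tau_j(k)\rfloor)$.

Both $S$ and $S'$ fix $\bot,\diamond,\top$. Each of the three maps sends a layer into one layer or onto one site, and sends neighbors in a layer to sites at most $2b+1$ indices apart.

Let $\omega=4/3$, and prescribe

$$z_\bot=0,\qquad z_{0,k}=10N+k,\qquad z_\diamond=10N\omega^{m+1},\qquad z_\top=20z_\diamond .$$

Write $w_t=3z_t-4z_{St}+z_{S't}$. The remaining scores are defined by the linear system

$$3z_t=4z_{i-1,k}-z_{Pt}+\eta w_t,\qquad t=(i,k),\quad 1\le i\le m.\tag{2}$$

**Lemma B.3.** *System (2) has a unique solution. It satisfies $z_{1,k}-z_{1,k-1}=4/3+O(\eta)$ and*

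$$|z_{i,k}-\omega^i(10N+k)|\le\frac{\omega^iN}{100},\qquad |z_{i,k}-z_{i,k-1}-\omega^i|\le\frac{\omega^i}{100}.$$

*Proof.* Use the norm given by the largest of the numbers $|z_{i,k}|/N$ and $|z_{i,k}-z_{i,k-1}|$. The system reads $z=a_0+T_0z+\eta(a_1+T_1z)$, where all vectors and operators have norm $O(1)$. The operator $T_0$ refers only to earlier layers, so $T_0^m=0$. For small $\eta$, there is therefore a unique solution $z=z^0+O(\eta)$, where $z^0=a_0+T_0z^0$.

For $i<d$, we have $z^0_{i,k}=\omega^i(10N+k)$. In the remaining $r+1$ layers, the term $z_{Pt}$ comes from $L_0,\dots,L_r$. The deviation from this formula thus has norm bounded in terms of $b$ alone. It is smaller than $\omega^d/200$ when $d$ is large. ∎

In particular, $L_i\subset\omega^iN\,[9.99,11.01]$, and the gap following $L_i$ is at least $2\omega^iN$.

After solving (2), we move each site $(0,k)$ with $k\ge1$ to $10N+k-\xi_k$. The numbers $\xi_k\in[1/4,3/4]$ will be chosen in Section B.5, and we put $\xi_0=0$. All estimates below are uniform in $\xi$. Distinct sites remain at least $1/4$ apart, and each of $\bot,\diamond,\top$ is at distance at least $N$ from every other site.

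### B.4 Canonical Assignments Are Optimal

Fix $x\in[0,1]^N$ and an admissible $\alpha$. Let $X+u$, $Y+v$ and $Y'+v'$ be the three quantile functions associated with $\alpha$. Norms and inner products are those of $L^2(0,M)$.

**Lemma B.4.** *With $\rho=4Y-Y'-3X+\eta w_X$,*

$$\Phi(\alpha)-\Phi(\alpha^x)=-3\|u\|^2+2\langle\rho,u\rangle+O(\sqrt\eta)\,\|u\|^2.\tag{3}$$

*Proof.* We first show that class 0 moves little:

$$\|v\|^2\le6\eta\|u\|^2,\qquad \|v'\|^2\le6\eta\|u\|^2.\tag{4}$$

The argument is related to the comparison estimates of [16]. Let $\nu$ be either $\mu+|\mu|\delta_\top$ or $2\mu$, and put

$$\beta_j=\nu-\eta\big[2^{-j}\alpha^x+(1-2^{-j})\alpha\big].$$

Since $\eta\alpha\le\nu$ and $\eta\alpha^x\le\nu/2$, we have $\beta_j\ge2^{-j-1}\nu\ge2^{-j-1}\eta\alpha$. We pass from $\beta_j$ to $\beta_{j+1}$ by transporting the portion $2^{-j-1}\eta\alpha$ to $2^{-j-1}\eta\alpha^x$. This costs $2^{-j-1}\eta\|u\|^2$. Summing square roots over $j\ge0$ gives (4), because $(\sqrt2-1)^{-2}<6$.

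Expanding the squares in (1), the left side of (3) equals

$$\|u-v'\|^2-4\|u-v\|^2+2\langle4Y-Y'-3X,u\rangle+8\langle X-Y,v\rangle-2\langle X-Y',v'\rangle .$$

By (4), the first two terms sum to $(-3+O(\sqrt\eta))\|u\|^2$.

To treat the last two terms, define $f_1(z_t)=z_{St}-z_t$ and $f_2(z_t)=z_{S't}-z_t$, with linear interpolation between sites. Both functions are $O(1)$-Lipschitz. Indeed, they change by $O(1)$ between neighbors in a layer, and by $O(N)$ across the other gaps, which have length at least $N$.

By Lemma B.2, $X-Y-f_1(Y)=O(1)$ everywhere. Likewise, $X-Y'-f_2(Y')$ is $O(1)$ when $Y'$ lies in a layer, and $O(N)$ otherwise. A nonzero value of $v$ or $v'$ is at least the distance to the nearest other site. Therefore

$$\langle X-Y,v\rangle=\langle f_1(Y),v\rangle+O(\|v\|^2),\qquad \langle X-Y',v'\rangle=\langle f_2(Y'),v'\rangle+O(\|v'\|^2).$$

Let $F$ be an antiderivative of $f_1$. The change in $\beta$ is $-\eta$ times the change in $\alpha$, so

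$$\int\big[F(Y+v)-F(Y)\big]=-\eta\int\big[F(X+u)-F(X)\big].$$

Taylor's formula and (4) give $\langle f_1(Y),v\rangle=-\eta\langle f_1(X),u\rangle+O(\eta)\|u\|^2$. The same holds for $f_2,Y',v'$. Since $f_2(z_t)-4f_1(z_t)=w_t$, equation (3) follows. ∎

**Lemma B.5.** *For every admissible $\alpha$, there is $x\in[0,1]^N$ with $\Phi(\alpha)\le\Phi(\alpha^x)$.*

*Proof.* Let $x_k$ be the length of the part of $I_k$ on which the quantile function of $\alpha$ is at most $z_{1,k-1}$. We claim that $\rho u\le u^2$ almost everywhere. Equation (3) then gives

$$\Phi(\alpha)-\Phi(\alpha^x)\le(-1+O(\sqrt\eta))\|u\|^2\le0 .$$

We check the claim using Lemma B.2 and equation (2). Note that $w$ vanishes at $\bot,\diamond,\top$.

- If $X=\bot$, then $\rho=0$.
- Suppose $X\in L_1$ and $Y=(0,k)$. For $k=0$, we have $\rho=0$. For $k\ge1$, either $X=(1,k)$, $\rho=-4\xi_k$ and $u\ge0$, or $X=(1,k-1)$, $\rho=4(1-\xi_k)$ and $u\le0$. The signs of $u$ follow from the choice of $x_k$.
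- If $X\in L_i$ with $2\le i<d$, then $\rho=0$.
- Suppose $X=t\in L_{d+j}$. Then $\rho=z_{Pt}-Y'$, where $z_{Pt}$ denotes its value in (2). Both sites lie in $L_j$, at most $2b+3$ indices apart. Hence $|\rho|\le1.01(2b+4)\omega^r\le0.99\,\omega^d$, whereas a nonzero $u$ has $|u|\ge0.99\,\omega^d$.
- Suppose $X=\diamond$. If $u>0$, then $\rho\le z_\diamond\le u$. If $u<0$, then $u\le-2\omega^mN$. When $Y=\diamond$, we have $\rho=z_\diamond-Y'\ge0$. When $Y\in L_m$, we have $Y'\in L_{r+1}$, so $\rho\ge-0.04\,\omega^mN-11.01\,\omega^{r+1}N\ge u$.
- If $X=\top$, then $\rho=z_\top-Y'\ge0$ and $u\le0$. ∎

### B.5 The Value of a Canonical Assignment

Let $\theta=\eta^{m-1}$.

**Lemma B.6.** *One can compute rational $\xi_1,\dots,\xi_N\in[1/4,3/4]$ such that*

$$\max_{\alpha\text{ admissible}}\Phi(\alpha)=\Phi(\alpha^0)+\theta\,\iota(G).$$

*The maximum is attained at some $\alpha^x$ with $x\in\{0,1\}^N$.*

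*Proof.* By Lemma B.2(a), the cost $\mathcal C(\alpha^x,\beta)$ is affine in $x$.

For a gap $e$ between consecutive sites, let $g_e$ be its length. Let $A_e$ and $B_e$ be the masses of $\alpha^x$ and $\beta'$ below it. Then

$$\langle X,Y'\rangle=\sum_{e,f}g_eg_f\big(M-\max(A_e,B_f)\big).$$

The quantities $\|X\|^2$, $\|Y'\|^2$, $A_e$ and $B_f$ are affine in $x$. Consequently,

$$\Phi(\alpha^x)=\text{(affine function of }x)+\sum_{e,f}g_eg_f\,|A_e-B_f| .$$

This function is convex. By Lemma B.5, the maximum of $\Phi$ is therefore attained at some $x\in\{0,1\}^N$.

By Lemma B.2(b), the difference $A_e-B_f$ can change sign only when $e$ lies inside $L_{d+j}$ and $f$ lies inside $L_j$, for some $j\le r$. Let $e$ precede $(d+j,k)$, and let $f$ precede $(j,l)$. For $j=0$, the difference is $2(k-l)+\eta^{d-1}x_k$, which does not change sign. For $j\ge1$, since $d$ is odd,

$$A_e-B_f=\sigma_j\big(\tau_j(k)-l\big)+(-\eta)^j\big(\eta^{d-1}x_k-x_l\big).$$

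As $\eta<1/(2b)$, this has constant sign unless $(k,l)$ belongs to ladder $j$. In that case, on $\{0,1\}^N$,

$$|A_e-B_f|=\eta^j\big(\eta^{d-1}x_k+x_l-2\eta^{d-1}x_kx_l\big).$$

Both gaps have length at least one. Thus, on $\{0,1\}^N$,

$$\Phi(\alpha^x)=\Phi(\alpha^0)+\sum_k\lambda_kx_k-\sum_{\{k,l\}\in E(G)}\pi_{kl}\,x_kx_l,\qquad \pi_{kl}\ge\theta.\tag{5}$$

It remains to adjust $\lambda_k=\Phi(\alpha^{\mathbf e_k})-\Phi(\alpha^0)$, where $\mathbf e_k$ is the $k$-th unit vector. The monotone couplings do not depend on the positions of the sites. Passing from $0$ to $\mathbf e_k$ changes the partners of only one site of $L_0$, namely $(0,k)$, and preserves its mass. Hence $\lambda_k$ is affine in $\xi_k$ and independent of the other coordinates of $\xi$.

Apply (3) with $x=0$ and $\alpha=\alpha^{\mathbf e_k}$. On $I_k$, we have $u=-4/3+O(\eta)$ and $\rho=-4\xi_k$. Elsewhere, $u$ is supported on a set of measure $O(\eta)$, on which $u$ and $\rho$ are $O(1)$. Therefore

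$$\lambda_k=\tfrac{32}3\big(\xi_k-\tfrac12\big)+O(\sqrt\eta).$$

We can thus solve $\lambda_k=\theta$ with $\xi_k\in[1/4,3/4]$, separately for each $k$.

Removing an endpoint of an edge from the support of $x$ now never decreases (5). Its maximum is therefore $\Phi(\alpha^0)+\theta\,\iota(G)$. ∎

### B.6 The Two Samples

**Independent attributes.** Now require hidden class 1 to have mass $\eta M/2$ in each group. Describe it by $\eta\alpha_1$ and $\eta\alpha_2$, where members of group 2 are indexed by the site of equal rank in group 1. Put

$$\alpha=\alpha_1+\tfrac M2\delta_\top,\qquad \hat\alpha=\alpha_1+\alpha_2 .$$

The measure $\alpha$ is admissible because $\eta M\le\mu(\top)$. The cost before correction is that of $\alpha$, and the cost after correction is $\mathcal C(\hat\alpha,2\mu-\eta\hat\alpha)$. We claim that

$$\mathcal C(\hat\alpha,2\mu-\eta\hat\alpha)\le\mathcal C(\alpha,2\mu-\eta\alpha).\tag{6}$$

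Write either cost as $\|\sum_eg_e\phi_e\|^2$, where $\phi_e(s)=\mathbf 1_{s>A_e}-\mathbf 1_{s>B_e}$ and $A_e,B_e$ are the corresponding cumulative masses. Let $\delta\le M/2$ be the mass of $\alpha_2$ below $\top$.

Passing from $\alpha$ to $\hat\alpha$ changes each $\phi_e$ by at most $2\delta$ in $L^1$. It therefore changes each $\langle\phi_e,\phi_f\rangle$ by at most $4\delta$.

For the last gap, of length $19z_\diamond$, the value $\|\phi_e\|^2$ changes from $E$ to $|E-(1+\eta)\delta|$, where

$$E=\alpha(\top)-(2\mu-\eta\alpha)(\top)\ge M/2-2\mu(\top)\ge0.4M\ge0.8\,\delta .$$

It thus decreases by at least $\delta/2$. The other gaps have total length $z_\diamond$, so the cost changes by at most

$$\delta z_\diamond^2\big(-19^2/2+4(2\cdot19+1)\big)\le0 .$$

This proves (6).

Conversely, every canonical measure has $\alpha^x(\top)\ge M/2$, so it is realized with $\alpha_2=\frac M2\delta_\top$. The maximum under the independence constraint is therefore the one in Lemma B.6.

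**The certificate.** Return to the case in which class 1 lies within group 1, and move group 2 to $z_\top+\Lambda$, with $\Lambda\ge0$. The corrected scores are translated, so their cost is unchanged. The cost before correction increases by

$$|\mu|\Lambda^2+2\Lambda\int_{M-|\mu|}^M\big(z_\top-Q_\alpha(s)\big)\,ds,$$

where $Q_\alpha$ is the quantile function of $\alpha$. The integral is nonnegative, and it vanishes for canonical measures by Lemma B.2(a). The maximum becomes

$$\Phi(\alpha^0)+\theta\,\iota(G)-4|\mu|\Lambda^2 .$$

We have $\Phi(\alpha^0)\ge0$. Indeed, for $x=0$ and wherever $X\ne Y$, Lemmas B.2 and B.3 give $\frac23X\le Y\le X$ and $Y'\le X/3$. Hence $2|X-Y|\le|X-Y'|$.

By bisection, we can therefore find a rational $\Lambda=O(N)$ with

$$4|\mu|\Lambda^2-\Phi(\alpha^0)-\theta(T+\iota_0)\in[-3\theta/4,\,-\theta/4].$$

The maximum is then at least $\theta/4$ if $\iota(G_0)\ge T$, and at most $-\theta/4$ otherwise.

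**From measures to records.** The parameter $\eta$ is now a fixed constant. The masses of $\mu$, those of $\eta\alpha^x$ for $x\in\{0,1\}^N$, and the number $\eta M/2$ have a common denominator independent of $N$. Multiplying by it gives samples with $n=\Theta(N)$ records. In both samples, the maximum over $\mathcal H$ is attained in $\mathcal A$.

Divide all scores by the largest one, which is $\Theta(N)$. By (1), an amount $\theta$ of $\Phi$ then corresponds to an externality of $\Theta(N^{-3})$. In the first sample, call this amount $\vartheta$, and let $\kappa$ be the externality corresponding to $\Phi(\alpha^0)+\theta\iota_0$. All these quantities are rational and computable in polynomial time.

Finally, move each original score by at most $\zeta$ so that the scores are distinct, lie in $[0,1]$ and have $O(\log(n/\zeta))$ bits. Do so without changing the ranks within either group, with ties ordered as in the construction. Each corrected score then also moves by at most $\zeta$. By the triangle inequality for $W_2$, every $\Delta(h)$ changes by at most $2\zeta$. Taking $\zeta$ to be a sufficiently small constant multiple of $N^{-3}$ yields two balanced samples with the stated properties. ∎
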